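# Accelerated Asynchronous Gossip and Optimization without the Effective Resistance

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the edges of a network fire on Poisson clocks, accelerated methods such as DADAO pay a network factor $\sqrt{\chi_1\chi_2}$. Here $\chi_1$ is the inverse spectral gap of the expected Laplacian and $2\chi_2$ is the largest effective resistance of an edge. We ask whether the resistance is needed, and show that it is not. Up to a squared logarithm, $\chi_2$ can be replaced by the inverse edge connectivity. When each node calls uniformly random neighbors, it can be replaced by an absolute constant **on every connected graph**, although $\chi_2$ may be of the order of the number of nodes. Our method uses logarithmically many momenta with geometrically spaced frictions. We also determine the value of each momentum: with a fixed number $m$ of them, the optimal worst-case time of linear gossip is $\Theta(\chi_1^{(m+1)/(2m+1)})$, whereas the resistance bound gives $\chi_1^{3/4}$. The upper bounds extend to smooth strongly convex optimization with primal gradients and decoupled clocks.

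## 1 Introduction

Consider $n$ machines that must solve
$$\min_{x\in\mathbb R^d}\ \sum_{i=1}^n f_i(x),\tag{1}$$
where $f_i$ is $L$-smooth, $\mu$-strongly convex and known only to machine $i$. Two neighbors can talk only when the Poisson clock of their edge rings. Nabli and Oyallon (2023) showed that gradients and communications can run on separate clocks and both be accelerated. Their algorithm, DADAO, pays a network factor $\sqrt{\chi_1\chi_2}$, as does the continuized gossip of Even et al. (2021). This factor raises two questions.

**The resistance lock.** In a synchronous network, Chebyshev acceleration replaces the relaxation time by its square root on every graph. The asynchronous bound falls short of this. Suppose that each node calls a uniformly random neighbor at rate one, and take two cliques joined by an edge. Plain gossip needs time $n^2$ and the accelerated bound is $n^{3/2}$, although the bridge fires once every $\Theta(n)$ time units. Moreover, adding one very slow chord to a ring can multiply $\chi_2$ by a factor of order $n$. *Can the resistance be replaced by a cut or degree parameter, or removed altogether?*

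**The memory lock.** The gossip step of these methods carries a single momentum. In the synchronous setting, further momenta cannot improve the worst-case exponent. *Can they do so under Poisson clocks, and by how much?*

**Contributions.** **(1)** We introduce a constant $\chi_3\le\chi_2$. It is at most four times the inverse edge connectivity, and it is bounded on all graphs under random-neighbor calls. **(2)** We give a gossip dynamic with time scale $\sqrt{\chi_1\chi_3}$, up to a squared logarithm. Nodes need to know nothing about the graph except upper bounds on these two numbers. **(3)** For each fixed number of momenta, we prove matching upper and lower bounds. **(4)** We solve (1) with the gradient complexity of DADAO and the new network factor.

**Structure of the paper.** Sec. 3.1 sets up the model, Sec. 3.2 defines the dynamic, and Sec. 3.3 states the guarantees. Sec. 4 gives the implementation and examples. The proofs are in the Appendix.

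*Table 1. Time to reduce the averaging error by a constant factor, up to constants. The last column is the worst case of each bound over all graphs under random-neighbor calls.*

| Method | Momenta | General rates | Random-neighbor calls |
|---|---|---|---|
| Boyd et al. (2006) | $0$ | $\chi_1$ | $\chi_1$ |
| Continuized gossip, DADAO | $1$ | $\sqrt{\chi_1\chi_2}$ | $\chi_1^{3/4}$ |
| This work | $1$ | $\chi_1^{2/3}\chi_3^{1/3}$ | $\chi_1^{2/3}$ (tight) |
| This work | fixed $m$ | $\chi_1^{\frac{m+1}{2m+1}}\chi_3^{\frac m{2m+1}}$ | $\chi_1^{\frac{m+1}{2m+1}}$ (tight) |
| This work | logarithmic | $\sqrt{\chi_1\chi_3}\log^2(e\chi_1/\chi_3)$ | $\sqrt{\chi_1}\log^2(2+\chi_1)$ |

**Notations:** $a\lesssim b$ means $a=\mathcal O(b)$ with an absolute constant, unless stated otherwise, and $a\asymp b$ means $a\lesssim b\lesssim a$. We write $\pi=\mathbf I-\frac1n\mathbf 1\mathbf 1^{\mathsf T}$ and $\bar x=x-\pi x$. Gossip acts on each coordinate separately, so we describe it for $d=1$.

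## 2 Related Work

**Accelerated randomized gossip.** The resistance bound comes from accelerated coordinate and Kaczmarz methods (Hendrikx et al., 2019; Loizou et al., 2019). Even et al. (2021) made it fully asynchronous, and Nabli and Oyallon (2023) decoupled it from the gradients. To our knowledge, it is the best published general bound for pairwise exchanges of $\mathcal O(1)$ vectors. Can et al. (2022) speed up barbell-like graphs by changing the rates according to the resistances. We take the rates as given.

**Several momenta.** Cao et al. (2006) proposed gossip with several registers and observed speed-ups in simulations. Lucas et al. (2019) aggregate momenta with different frictions to damp oscillations. The closest mechanism to ours is that of Yarotsky (2025). He accelerates stochastic gradient descent on power-law least squares, under a spectral model of the noise, with a memory kernel that he approximates by geometrically spaced frictions. The use of several frictions is therefore not our idea. Our contributions are the guarantees on all graphs for the exact Poisson noise and the exact exponent for each memory size.

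**Second moments and spectral measures.** Testing mean-square stability through squared impulse responses is classical (Willems and Blankenship, 1971). Berthier et al. (2020) use local spectral measures for synchronous gossip. Lemma 3.1 adapts standard rearrangement and shortest-path arguments for return probabilities; see Lyons and Oveis Gharan (2018).

**From averaging to optimization.** Our outer iteration combines random gradient extrapolation (Lan and Zhou, 2018) with gradient tracking. That a constant-factor consensus routine suffices for acceleration is known in the synchronous setting (Kovalev et al., 2021; Li and Lin, 2021). We prove the version needed for random clocks.

## 3 Accelerated Asynchronous Algorithm

### 3.1 Gossip Framework

The graph is simple and connected, and $d_i$ is the number of neighbors of $i$. Each edge $e=\{i,j\}$ carries an independent Poisson process $M_e$ of rate $\lambda_e>0$. Let $b_e=e_i-e_j$ and $\Lambda=\sum_e\lambda_eb_eb_e^{\mathsf T}$. As in DADAO, operations are instantaneous, local clocks are synchronized at the start, and
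$$\chi_1=\|\Lambda^+\|,\qquad \chi_2=\frac12\max_e\sup_x\frac{(b_e^{\mathsf T}x)^2}{x^{\mathsf T}\Lambda x}.$$
Suprema are over nonconstant vectors. We introduce
$$\chi_3=\frac14\max_e\sup_x\frac{(b_e^{\mathsf T}x)^4}{\|x\|^2\;x^{\mathsf T}\Lambda x},$$
which is the constant in a discrete Agmon inequality.

The edge connectivity $\operatorname{cut}(\Lambda)$ is the smallest total rate of the edges leaving a nonempty proper set of nodes. *Uniform gossip* is the model in which each node calls a uniformly random neighbor at rate one. In this model $\lambda_{\{i,j\}}=1/d_i+1/d_j$ and $\operatorname{Tr}\Lambda=2n$.

The following lemma is proved in Appendix A.

**Lemma 3.1 (Bounds on $\chi_3$).**

1. $\chi_3\le\chi_2\le\sqrt{\chi_1\chi_3}$.
2. $\chi_3\le4/\operatorname{cut}(\Lambda)$.
3. If $\lambda_{\{i,j\}}\ge r/\min(d_i,d_j)$ on every edge, then $\chi_3\le256/r$. In particular, $\chi_3\le256$ under uniform gossip.
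4. The spectral measure $\nu_e$ of $b_e$ with respect to $\Lambda$ satisfies $\nu_e([0,\sigma])\le2\sqrt{\chi_3\sigma}$.

### 3.2 Dynamic to consensus

We collect the exchanged differences in
$$dJ_t=\sum_e b_eb_e^{\mathsf T}x_{t^-}\,dM_e(t).$$

**Definition 3.2.** An *$m$-momentum protocol* consists of a singular matrix $A\in\mathbb R^{(m+1)\times(m+1)}$, a real column $B$ and a real row $C$. Node $i$ stores $\xi_i\in\mathbb R^{m+1}$, transmits $x_i=C\xi_i$, and follows
$$d\xi_i=A\xi_i\,dt-B\,(dJ_t)_i .$$
The protocol *has rate* $\eta>0$ if, from every initial state, the mean squared disagreement of every register is $\mathcal O(e^{-2\eta t})$. The prefactor may depend on the graph, the protocol and the initial state.

Singularity of $A$ allows a network in consensus to hold a nonzero value. Plain gossip has $m=0$. Continuized gossip has $m=1$, as does the communication block of DADAO.

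We now define our protocol. From here on, $\chi_1\ge\chi_3$ may be any upper bounds on the true values. Fix $m\ge1$ and a small absolute constant $\theta>0$, and set
$$q=\Big(\frac{\chi_1}{\chi_3}\Big)^{\frac1{2m+1}},\qquad \tau_m=m^2\sqrt{q\chi_1\chi_3}=m^2\chi_1^{\frac{m+1}{2m+1}}\chi_3^{\frac m{2m+1}},\qquad \eta=\frac\theta{\tau_m}.$$
The frictions and gains are
$$a_j=\eta q^j\ \ (0\le j\le m),\qquad c_0=c=4\chi_1\eta^2,\qquad c_j=\frac cm\ \ (1\le j<m),\qquad \beta=\frac c{a_m}.$$
Finally, let
$$Y(s)=\beta+\sum_{j<m}\frac{c_j}{s+a_j},\qquad \sigma_0=\frac\eta{Y(\eta)}.$$
The dynamic is
$$\begin{aligned}
dx_t&=\Big(\sum_{j<m}v^j_t-\eta x_t\Big)dt-\beta\,(dJ_t-\sigma_0x_t\,dt),\\
dv^j_t&=-(a_j+\eta)v^j_t\,dt-c_j\,(dJ_t-\sigma_0x_t\,dt),\qquad 0\le j<m.
\end{aligned}\tag{2}$$
Between firings, each node conserves $x+\sum_jv^j/(a_j+\eta)$. Hence (2) is an $m$-momentum protocol.

To average an input $u\in\mathbb R^n$, we start from $v^0_0=2\eta u$ with all other registers zero. Let $\phi_t$ be the value of $x_t$ at an isolated node with input $1$. Every node can compute $\phi_t$, and outputs its entry of $x_t/\phi_t$.

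The idea is that each firing excites oscillations, which make later firings noisier. A momentum damps the oscillations whose frequency is close to its friction, so geometric frictions cover all frequencies. Lemma 3.1(4) limits how strongly one firing can excite the slow modes.

### 3.3 Theoretical guarantees

Our main result is proved in Appendix B.

**Theorem 3.3 (Averaging).** For every $\Lambda$ and $m\ge1$, the protocol (2) has rate $\eta=\theta/\tau_m$. With the initialization above, $\bar x_t=\phi_t\bar u$ almost surely, and for $t\ge1/\eta$,
$$\mathbb E\,\|x_t/\phi_t-\bar u\|^2\lesssim e^{-2\theta t/\tau_m}\|u-\bar u\|^2 .$$

The choice $m=\lceil\log(e\chi_1/\chi_3)\rceil$ makes $q$ bounded. Inserting the bounds of Lemma 3.1 answers the first question.

**Corollary 3.4.** With logarithmically many momenta, we can achieve
$$\tau_m\lesssim\sqrt{\frac{\chi_1}{\operatorname{cut}(\Lambda)}}\;\log^2\big(2+\chi_1\operatorname{cut}(\Lambda)\big)$$
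for arbitrary rates. Under uniform gossip, on every connected graph, we can achieve
$$\tau_m\lesssim\sqrt{\chi_1}\,\log^2(2+\chi_1).$$

The next result, proved in Appendix C, answers the second question. It holds even when the protocol is tuned to the graph.

**Theorem 3.5 (Lower bounds).** There is a sequence of simple graphs, with $n\to\infty$, on which uniform gossip has
$$\chi_1\asymp n^2,\qquad\chi_2\asymp n,\qquad\chi_3\asymp1,\qquad\operatorname{cut}(\Lambda)\ge\tfrac12,$$
and for which the following hold.

1. For each fixed $m\ge0$ there is $\kappa_m>0$ such that, for large $n$, every $m$-momentum protocol of rate $\eta$ satisfies
$$1/\eta\ge\kappa_m\,\chi_1^{(m+1)/(2m+1)}.$$
2. There are two sets of $\Omega(n)$ nodes such that, with probability tending to one, information needs time $\Omega(\sqrt{\chi_1})$ to pass from the first to the second.

Thus $1,\frac23,\frac35,\frac47,\dots$ are the exact worst-case exponents for $0,1,2,3,\dots$ momenta. By the second part, no averaging algorithm of any kind can improve the worst case of Corollary 3.4 by more than its squared logarithm.

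We return to problem (1). Each node now also has an independent gradient clock of rate one. Let $x^*$ be the minimizer repeated at all nodes, and put $R_0^2=\|x^*\|^2+L^{-2}\sum_i\|\nabla f_i(0)\|^2$. The following is proved in Appendix D.

**Theorem 3.6 (Optimization).** For an absolute constant $\theta'>0$, Algorithm 1 satisfies
$$\mathbb E\|z^k-x^*\|^2\lesssim\frac L\mu R_0^2\Big(1+\theta'\sqrt{\mu/L}\Big)^{-k}.$$
Each epoch lasts $\mathcal O(1+\tau_m)$. It uses at most $n$ gradients and, in expectation, $\mathcal O(\tau_m\operatorname{Tr}\Lambda)$ exchanges of three vectors.

Under uniform gossip on any graph, reducing this bound by a factor $\epsilon$ therefore takes
$$\mathcal O\Big(n\sqrt{\tfrac L\mu}\log\tfrac1\epsilon\Big)\text{ gradients}\quad\text{and}\quad\mathcal O\Big(n\sqrt{\chi_1}\log^2(2+\chi_1)\sqrt{\tfrac L\mu}\log\tfrac1\epsilon\Big)\text{ communications}.$$

**Remark 3.7 (Regular graphs).** Take a $\Delta$-regular graph with unit rates, and let $\rho=\|\Lambda\|\chi_1$. The network factor in the number of communications is $n\Delta\sqrt\rho$ for synchronous Chebyshev acceleration (Scaman et al., 2017). Lemma 3.3 of Nabli and Oyallon (2023) bounds it by $\mathcal O(n\sqrt{\Delta\rho})$ for DADAO. Lemma 3.1(3) with $r=\Delta$ gives $\mathcal O(n\sqrt\rho\log^2(2+\rho))$, with no dependence on the degree.

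## 4 Practical implementation

### 4.1 Algorithm

The dynamic (2) is event-driven. When one of its edges fires, a node multiplies its registers by $e^{tA}$, where $t$ is the time since its previous event. It then exchanges $x_i$ with its neighbor and applies the jump.

Choose $T\asymp\tau_m$ large enough that the map $Wu=x_T/\phi_T$ satisfies
$$\overline{Wu}=\bar u,\qquad\mathbb E\|\pi Wu\|^2\le\tfrac12\|\pi u\|^2.\tag{3}$$
Divide time into epochs of length $\max(1,T)$. Let $W_k$ be the copy of $W$ run during the first $T$ time units of epoch $k$. A gradient clock rings during an epoch with probability $p=1-e^{-\max(1,T)}\ge\frac12$. Put
$$F_i=f_i-\tfrac\mu2\|\cdot\|^2,\qquad\alpha=\theta'\sqrt{\mu/L},\qquad\gamma=\alpha/\mu .$$

> **Algorithm 1.** Start from $z^0=w^0=s^0=g^0=0$. In epoch $k=0,1,\dots$:
>
> 1. Compute locally $x^k=\dfrac{z^k-\gamma s^k}{1+\alpha}$ and $y^k=\dfrac{w^k+\alpha x^k}{1+\alpha}$.
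> 2. Run (2) on the three inputs $x^k,y^k,s^k$. In parallel, at the first ring of its gradient clock, node $i$ computes $\delta_i^k=\nabla F_i(y_i^k)-g_i^k$. If there is no ring, set $\delta_i^k=0$.
> 3. At the end of the epoch, set
> $$g^{k+1}=g^k+\delta^k,\quad s^{k+1}=W_ks^k+\delta^k,\quad z^{k+1}=W_kx^k-\tfrac\gamma p\delta^k,\quad w^{k+1}=W_ky^k.$$

Unlike DADAO, this method restarts its gossip in each epoch. Epoch boundaries are read from the local clocks, so no node waits for another. Each node stores $\mathcal O(m)$ vectors.

### 4.2 Examples

*Table 2. Orders of magnitude. The first three rows use uniform gossip. In the last row, each node of a unit-rate ring also calls a uniformly random node at rate $\varepsilon\in[n^{-2},\frac12]$.*

| Network | $\chi_1$ | $\chi_2$ | $\sqrt{\chi_1\chi_2}$ | Corollary 3.4 |
|---|---|---|---|---|
| Line | $n^2$ | $1$ | $n$ | $n\log^2n$ |
| Two cliques joined by an edge | $n^2$ | $n$ | $n^{3/2}$ | $n\log^2n$ |
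| Chain of cliques of size $\Delta\le n/2$ | $n^2$ | $\Delta$ | $n\sqrt\Delta$ | $n\log^2n$ |
| Ring with random calls | $\varepsilon^{-1}$ | $\varepsilon^{-1/2}$ | $\varepsilon^{-3/4}$ | $\varepsilon^{-1/2}\log^2(1/\varepsilon)$ |

When $\chi_2\asymp\chi_3$, as on the line, the earlier bound remains better by the logarithmic factor.

## 5 Conclusion

The effective resistance is not an intrinsic cost of Poisson clocks. With logarithmically many momenta, uniform gossip has a square-root speed-up on every graph, up to a squared logarithm. With $m$ momenta the exact exponent is $(m+1)/(2m+1)$. We do not know whether the squared logarithm is necessary. Our memory lower bound concerns Definition 3.2, and does not cover time-dependent gains, edge-dependent gains or the exchange of several registers.

# Appendix

## A Communication bounds

*Proof of Lemma 3.1.* Replacing $x$ by $\pi x$ can only increase the ratio defining $\chi_3$, so assume $x\perp\mathbf1$.

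**(1)** Multiplying $(b_e^{\mathsf T}x)^2\le2\|x\|^2$ by $(b_e^{\mathsf T}x)^2\le2\chi_2x^{\mathsf T}\Lambda x$ gives $\chi_3\le\chi_2$. The other inequality follows from $(b_e^{\mathsf T}x)^4\le4\chi_3\chi_1(x^{\mathsf T}\Lambda x)^2$.

**(2)** Relabel the nodes so that $x_1\le\dots\le x_n$, and let $t_l=x_{l+1}-x_l$. For $i<j$ we have $(x_j-x_i)^2\ge\sum_{i\le l<j}t_l^2$. Each gap is spanned by the edges of a cut, so
$$x^{\mathsf T}\Lambda x\ge\operatorname{cut}(\Lambda)\sum_lt_l^2.$$
On the other hand,
$$(x_n-x_1)^2\le2\big(x_n|x_n|-x_1|x_1|\big)\le2\sum_lt_l(|x_l|+|x_{l+1}|)\le4\|x\|\Big(\sum_lt_l^2\Big)^{1/2}.$$
Squaring proves the claim.

**(3)** Changing the sign if needed, let $x_{i_0}=\|x\|_\infty=h$ and $S=\{i:x_i>h/2\}$. This is a proper subset, and $|S|\le4\|x\|^2/h^2$. Take a shortest path $i_0,\dots,i_{l+1}$ from $i_0$ to the complement of $S$.

All neighbors of $i_0,\dots,i_{l-1}$ lie in $S$. A node is adjacent to at most three vertices of a shortest path, so $\sum_{k<l}d_{i_k}\le3|S|$. If $i_l$ has $N\ge1$ neighbors outside $S$, then $d_{i_l}/N\le1+(|S|-1)/N\le|S|$.

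Send a unit flow along the path to $i_l$, and split it equally among these $N$ neighbors. Its energy $\sum_e\mathrm{flow}_e^2/\lambda_e$ is at most $4|S|/r$. It ends at nodes where $x\le h/2$, so Cauchy–Schwarz gives
$$\frac{h^2}4\le\frac{4|S|}r\,x^{\mathsf T}\Lambda x .$$
Hence $h^4\le64\|x\|^2x^{\mathsf T}\Lambda x/r$. We conclude with $(b_e^{\mathsf T}x)^4\le16h^4$.

**(4)** Let $x$ be the spectral projection of $b_e$ on $[0,\sigma]$, and let $\nu=\nu_e([0,\sigma])$. Then $b_e^{\mathsf T}x=\|x\|^2=\nu$ and $x^{\mathsf T}\Lambda x\le\sigma\nu$. Thus $\nu^4\le4\chi_3\sigma\nu^2$. ∎

The next identity underlies both the upper and the lower bound. For a protocol $(A,B,C)$, define the impulse response $h_t(\sigma)=Ce^{t(A-\sigma BC)}B$.

**Lemma A.1 (Second moments).** For a deterministic initial state and any matrix $Z$ with $n$ columns,
$$\mathbb E\|Zx_t\|^2=\|Z\,\mathbb Ex_t\|^2+\sum_e\lambda_e\int_0^t\|Zh_{t-t'}(\Lambda)b_e\|^2\;\mathbb E(b_e^{\mathsf T}x_{t'})^2\,dt'.\tag{4}$$
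The same identity holds for any other register on the left, with the corresponding impulse response.

*Proof.* Jumps are linear and occur at a finite total rate, so second moments are locally bounded. Write $dM_e=\lambda_edt+d\tilde M_e$. On an eigenspace of $\Lambda$ with eigenvalue $\sigma$, the drift is $A-\sigma BC$. Variation of constants gives
$$x_t=\mathbb Ex_t-\sum_e\int_0^th_{t-t'}(\Lambda)b_e\,(b_e^{\mathsf T}x_{t'^-})\,d\tilde M_e(t').$$
The $\tilde M_e$ are orthogonal martingales with brackets $\lambda_et$, and Itô's isometry yields (4). ∎

## B Proof of the main Theorem (Th. 3.3)

The choice of parameters gives
$$\beta=\frac{4\theta}{m^2}\le\frac c\eta,\qquad\sqrt{c\chi_3}=\frac{2\theta}{m^2\sqrt q},\qquad\sum_jc_j\le2c,\qquad\sigma_0\le\frac{2\eta^2}c=\frac1{2\chi_1}.\tag{5}$$
Fix a positive eigenvalue $\sigma$ of $\Lambda$, and let $\varsigma=\sigma-\sigma_0\in[\sigma/2,\sigma]$. After multiplication by $e^{\eta t}$, the mean dynamic in this mode is
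$$\dot x=\sum_jv^j-\beta\varsigma x,\qquad\dot v^j=-a_jv^j-c_j\varsigma x.\tag{6}$$
Its energy $E=\varsigma x^2+\sum_j(v^j)^2/c_j$ satisfies
$$\dot E=-2\beta\varsigma^2x^2-2\sum_ja_j(v^j)^2/c_j.\tag{7}$$
In particular, (6) is exponentially stable.

The scaled impulse response $\tilde h_t=e^{\eta t}h_t(\sigma)$ is the $x$-component of (6) started from $x=\beta$ and $v^j=c_j$. Its initial energy is $E_0\le\beta^2\varsigma+2c$. Define
$$\omega_\sigma=\sqrt{c\varsigma}\ge\eta,\qquad\varrho(\omega)=\sum_{j<m}\frac{a_jc_j}{a_j^2+\omega^2},\qquad\Gamma(\omega)=\frac c{\omega(\beta+\varrho(\omega))}.$$

**Lemma B.1 (One mode).**
$$\sigma\int_0^\infty\tilde h_t^2\,dt\lesssim\beta+\frac c{\omega_\sigma}\Gamma(\omega_\sigma).$$

*Proof.* The Laplace transform of $\varsigma\tilde h$ is $\mathcal T=\varsigma Y/(s+\varsigma Y)$, and that of $v^j$ is $c_j(1-\mathcal T)/(s+a_j)$. Put
$$I=\varsigma^2\int_0^\infty\tilde h_t^2dt=\frac1{2\pi}\int_{\mathbb R}|\mathcal T(i\omega)|^2d\omega.$$
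Integrating (7) and using Parseval's identity, we get
$$2\beta I+\frac1\pi\int_{\mathbb R}\varrho(\omega)\,|1-\mathcal T(i\omega)|^2d\omega=E_0.\tag{8}$$
If $\beta^2\varsigma\ge c$, this gives $I\lesssim\beta\varsigma$.

Otherwise $E_0\le3c$, so $I\lesssim c/\beta$. In this case we also have $\beta\varsigma\le\omega_\sigma$, and we bound $I$ a second way. For $|\omega|\ge6\omega_\sigma$,
$$\Big|\frac{\varsigma Y(i\omega)}{\omega}\Big|\le\frac{\beta\varsigma}{|\omega|}+\frac{2c\varsigma}{\omega^2}\le\frac{3\omega_\sigma}{|\omega|}\le\frac12,$$
so $|\mathcal T(i\omega)|\le6\omega_\sigma/|\omega|$. For $|\omega|\le6\omega_\sigma$, use $|\mathcal T|^2\le2+2|1-\mathcal T|^2$, the bound $\varrho(\omega)\ge\varrho(\omega_\sigma)/36$, and (8). Together, the two ranges give
$$I\lesssim\omega_\sigma+c/\varrho(\omega_\sigma)\lesssim c/\varrho(\omega_\sigma),$$
where the last step uses $\varrho(\omega)\le c/\omega$.

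In all cases $I\lesssim\beta\varsigma+c/(\beta+\varrho(\omega_\sigma))$. Multiply by $\sigma/\varsigma^2\le2/\varsigma=2c/\omega_\sigma^2$ to conclude. ∎

**Lemma B.2 (One firing).** If $\theta$ is small enough, then for every edge $e$,
$$\int_0^\infty\|\Lambda^{1/2}\tilde h_t(\Lambda)b_e\|^2dt\le\frac12.$$

*Proof.* We integrate Lemma B.1 against $\nu_e$, which has total mass $2$ and no mass at zero. Group the eigenvalues according to $\omega_\sigma\in[\omega,2\omega)$, where $\omega=2^l\eta$ and $l\ge0$.

In such a group $\sigma\le8\omega^2/c$, so its mass is $\lesssim\omega\sqrt{\chi_3/c}$ by Lemma 3.1(4). Also $\Gamma(\omega_\sigma)\le4\Gamma(\omega)$. The integral is therefore
$$\lesssim\beta+\sqrt{c\chi_3}\,\sum_{l\ge0}\Gamma(2^l\eta).$$
Keeping a single term of $\beta+\varrho$ shows that $\Gamma(\omega)\le a_m/\omega$ for all $\omega$, and that
$$\Gamma(\omega)\le2m\min\Big(\frac\omega{a_j},\frac{a_{j+1}}\omega\Big)\quad\text{on }[a_j,a_{j+1}],\quad0\le j<m.$$
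Summing geometric series, each of these $m$ intervals contributes at most $8m\sqrt q$, and the range $\omega\ge a_m$ contributes at most $2$. By (5), the total is $\lesssim\beta+m^2\sqrt{qc\chi_3}\lesssim\theta$. ∎

*Proof of Theorem 3.3.*

**Rate.** Define
$$U=\int_0^\infty e^{2\eta t}\,\mathbb E\|\Lambda^{1/2}x_t\|^2dt,\qquad U_0=\int_0^\infty e^{2\eta t}\|\Lambda^{1/2}\mathbb Ex_t\|^2dt.$$
Stability of (6) makes $U_0$ finite for every initial state. Take $Z=\Lambda^{1/2}$ in (4), multiply by $e^{2\eta t}$, and integrate up to a finite time. By Lemma B.2, the truncated integral is at most $U_0$ plus half of itself. Hence $U\le2U_0$.

By (7), all registers of (6) stay bounded. Lemma A.1 with $Z=\pi$ then shows that every register has mean squared disagreement $\mathcal O(e^{-2\eta t})$.

**Prefactor.** Now use the prescribed initialization, and let $u_\sigma$ be the coordinate of $u$ in a mode. The solution of (6) has Laplace transform
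$$\frac{2\eta u_\sigma}{(s+a_0)Y(s)}\cdot\frac{Y(s)}{s+\varsigma Y(s)},$$
whose second factor is the transform of $\tilde h$. On the imaginary axis, the terms of $Y$ lie in a common quadrant, so $|(s+a_0)Y(s)|\ge c$.

Since $\varrho(\omega_\sigma)\ge c\eta/(2\omega_\sigma^2)$, Lemma B.1 and (5) give $\sigma\int\tilde h^2\lesssim c/\eta$. By Parseval's identity,
$$U\le2U_0\lesssim\frac\eta c\|\pi u\|^2.$$
The initial energy of the mode is $u_\sigma^2/\chi_1$. Since energy decreases, $e^{2\eta t}\|\pi\mathbb Ex_t\|^2\le2\|\pi u\|^2$. For the same reason $\tilde h_t^2\le\beta^2+4c/\sigma$, so
$$\|\tilde h_t(\Lambda)b_e\|^2\le2\beta^2+8c\chi_2.$$
Inserting these bounds in (4) yields
$$e^{2\eta t}\,\mathbb E\|\pi x_t\|^2\lesssim\Big(1+\frac{\beta^2\eta}c+\eta\chi_2\Big)\|\pi u\|^2\lesssim\|\pi u\|^2.$$
The last step uses (5) and $\chi_2\le\sqrt{\chi_1\chi_3}\le\tau_m$.

**Mean.** Jumps preserve the sum of each register over the nodes, so $\bar x_t=\phi_t\bar u$. At an isolated node with input $1$, all registers remain nonnegative and $\phi+\sum_jv^j/(a_j+\eta)=1$. Since $a_j\ge\eta$,
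$$\dot\phi\ge2\eta(1-\phi)-\eta\phi.$$
Hence $\phi_t\ge\frac23(1-e^{-3\eta t})\ge\frac12$ for $t\ge1/\eta$, which completes the proof. ∎

## C Proof of the lower bounds (Th. 3.5)

### C.1 The graph

Let $K=800$ and $D=2^JK$, with $J\to\infty$. Start from a hub $o$. For each $\ell\in\{K,2K,4K,\dots,D\}$, attach two identical *arms* to the hub. An arm is a path of $\ell$ edges starting at $o$, whose last vertex belongs to a clique of size $k=K\ell$. Join the last vertices of the two paths by an edge $e_\ell$.

We have $n\asymp D$. Under uniform gossip, path edges have rates in $[\frac12,1]$, clique edges have rate at least $1/k$, and $\lambda_{e_\ell}=2/(k+1)$.

Every cut splits a clique or contains a path edge, so $\operatorname{cut}(\Lambda)\ge\frac12$. Two nodes of a clique are at resistance at most $2$. Every node is therefore within resistance $2D+2$ of the hub, which gives $\chi_1\le n(2D+2)\lesssim n^2$.

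To reach the hub, information from the two largest cliques must cross one of two paths of $D$ edges. Each crossing time stochastically dominates a sum of $D$ unit exponentials, and so exceeds $D/2$ with probability tending to one. The two largest cliques contain $\Omega(n)$ nodes, and so does the union of the smaller arms. This proves part 2.

### C.2 What stability requires

Fix a protocol of rate $\eta$, and write
$$\det(s\mathbf I-A+\sigma BC)=P(s)+\sigma Q(s),\qquad\psi=P/Q.$$
The polynomials are real, with $\deg P=m+1>\deg Q$ and $P(0)=0$. The mean dynamic decays at rate $\eta$. Hence, for every positive eigenvalue $\sigma$ of $\Lambda$,
$$P+\sigma Q\text{ has no zero with }\operatorname{Re}s>-\eta.\tag{9}$$
In particular $Q(0)\ne0$. The Laplace transform of $h_t(\sigma)$ is $1/(\psi+\sigma)$.

**Lemma C.1.** For each $\ell$, the Laplacian has an eigenvalue $\sigma\asymp\ell^{-2}$ such that, whenever $\operatorname{Re}s>0$ and $|\psi(s)|\le2\sigma$,
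$$\operatorname{Re}(s)\,\Big|\frac\sigma{\psi(s)+\sigma}\Big|^2\lesssim\sqrt\sigma.\tag{10}$$

*Proof.* Write $e=e_\ell$, and let $i$ be one of its endpoints. Consider the vectors that are odd under the exchange of the two arms of length $\ell$. They form an invariant subspace containing $b_e$. On it, $\Lambda$ acts as the Laplacian $\Lambda'$ of one arm, grounded at $o$, with an additional conductance $2\lambda_e$ from $i$ to the ground. In particular,
$$R=(\Lambda'^{-1})_{ii}\in[\ell/2,2\ell].$$

Let $(\sigma_j,\varphi_j)$ be the orthonormal eigenpairs of $\Lambda'$, in increasing order. The weights $w_j=\varphi_j(i)^2/(R\sigma_j)$ sum to one. The potential $\Lambda'^{-1}e_i$ equals $R$ on the whole clique, and computing its squared norm gives
$$\sum_jw_j/\sigma_j\ge kR.$$
Summing the resistances to the ground gives
$$\sum_j1/\sigma_j=\operatorname{Tr}\Lambda'^{-1}\le2\ell^2+k(R+2)\le1.01\,kR.$$
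These two inequalities imply
$$kR\le1/\sigma_1\le1.01\,kR,\qquad1/\sigma_2\le0.01\,kR,\qquad w_1\ge0.98.\tag{11}$$
We take $\sigma=\sigma_1\asymp\ell^{-2}$.

Choose an initial state with $b_e^{\mathsf T}x_0\ne0$. Then $\int_0^\infty\mathbb E(b_e^{\mathsf T}x_t)^2dt$ is positive and finite. Integrate (4) with $Z=b_e^{\mathsf T}$, keep only the term of the edge $e$, and divide by this integral:
$$\lambda_e\int_0^\infty\big(b_e^{\mathsf T}h_t(\Lambda)b_e\big)^2dt\le1.$$
The Laplace transform of $b_e^{\mathsf T}h_t(\Lambda)b_e$ is $2R\sum_jw_j\mathcal T_j$, where $\mathcal T_j=\sigma_j/(\psi+\sigma_j)$. By Cauchy–Schwarz,
$$\operatorname{Re}(s)\,\Big|\sum_jw_j\mathcal T_j(s)\Big|^2\le\frac1{8\lambda_eR^2}\lesssim\frac1\ell.$$
If $|\psi(s)|\le2\sigma_1$, then $|\mathcal T_1|\ge\frac13$, and (11) gives $|\mathcal T_j|\le2$ for $j\ge2$. The sum thus has modulus at least $0.98|\mathcal T_1|-0.04\ge|\mathcal T_1|/2$, which proves (10). ∎

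For $\ell=D$, this computation also gives $\chi_1\gtrsim n^2$ and $\chi_2\ge R\gtrsim n$. Together with Lemma 3.1, this establishes the orders of $\chi_1,\chi_2,\chi_3$ in the theorem.

### C.3 Counting poles

In this subsection, constants may depend on $m$. Let $\Sigma$ be the set of eigenvalues given by Lemma C.1. Up to constant factors, it is a geometric sequence running from $1/\chi_1$ to $1$.

**A piecewise power approximation.** Write $\psi(s)=\psi_0\prod(s-\zeta)/\prod(s-\zeta')$, with products over the roots $\zeta$ of $P$ and $\zeta'$ of $Q$. For $\omega>0$, set
$$\Psi(\omega)=|\psi_0|\frac{\prod\max(\omega,|\zeta|)}{\prod\max(\omega,|\zeta'|)}.$$
This continuous function tends to $0$ at zero and to infinity at infinity. Call the moduli of the nonzero roots *corners*. There are at most $2m$ of them.

Between consecutive corners $\omega_-<\omega_+$, allowing $0$ and $\infty$ as endpoints, we have $\Psi(\omega)=|H|\omega^k$ and
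$$\psi(s)=Hs^k\big(1+\mathcal O(\omega_-/|s|+|s|/\omega_+)\big)\qquad(2\omega_-\le|s|\le\omega_+/2).\tag{12}$$
Here $H$ is real, because roots come in conjugate pairs. The integer *slope* $k$ is the number of roots of $P$ of modulus at most $\omega_-$, minus the corresponding number for $Q$.

Call $\omega$ *clean* if it differs from every corner by a sufficiently large constant factor. Suppose that $\omega$ is clean, that $k\ne0$ there, and that $\Psi(\omega)=\sigma\in\Sigma$. By (12) and Rouché's theorem, every solution of $Hs^k=-\sigma$ lies within $\omega/4$ of a zero of $\psi+\sigma$. These solutions have modulus $\omega$. If $k\ge3$, one of them has real part at least $\omega/2$. Hence (9), together with (10) at $s=\omega$, gives
$$k\le2,\qquad\eta\lesssim\omega\lesssim\sqrt\sigma.\tag{13}$$

**The relevant frequencies.** The frequencies that are not clean are mapped by $\Psi$ into at most $2m$ intervals of bounded logarithmic length. These intervals include the values of $\Psi$ on all pieces of slope zero. For large $n$, we can thus choose $\sigma_-<\sigma_+$ in $\Sigma$ outside these intervals, with $\sigma_-\asymp1/\chi_1$ and $\sigma_+\asymp1$.

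Let $\omega_1$ be the first frequency where $\Psi=\sigma_+$, and let $\omega_0$ be the last earlier frequency where $\Psi=\sigma_-$. By (13),
$$\omega_0\gtrsim\eta,\qquad\sigma_+/\omega_1^2\gtrsim1.\tag{14}$$
On $[\omega_0,\omega_1]$ we have $\sigma_-\le\Psi\le\sigma_+$. The corners divide this interval into at most $2m+1$ pieces. Call a piece $[y,y']$ *long* if $y'/y$ exceeds a sufficiently large constant.

A long piece of slope $k\ge2$ contains a clean frequency $\omega\asymp\sqrt{yy'}$ with $\Psi(\omega)=\sigma\in\Sigma$. By (13), its slope is exactly $2$. Slopes above $2$ therefore occur only on a set of bounded logarithmic length, and
$$\Psi(\omega)/\omega^2\lesssim H_0:=\sigma_-/\omega_0^2\qquad\text{on }[\omega_0,\omega_1].\tag{15}$$
In particular $H_0\gtrsim1$, by (14).

**Length of a piece of slope two.** Take a long piece of slope $2$, with $\omega$ and $\sigma$ as above, and let $\varepsilon=\sqrt{y/y'}$. Choose $s=\omega e^{i(\pi/2-\varepsilon)}$ if $H>0$, and $s=\omega$ if $H<0$. By (12), $|\psi(s)+\sigma|\lesssim\varepsilon\sigma$, while $\operatorname{Re}s\gtrsim\varepsilon\omega$. Then (10) gives $\omega/\varepsilon\lesssim\sqrt\sigma$. With (15), we obtain
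$$y'/y\lesssim\sigma/\omega^2\lesssim H_0.$$

**Number of pieces of slope two.** At least two roots of $P$ lie below the first such piece. Between two such pieces there is a corner, and the net change of slope is zero, so there is at least one more root of $P$. Since $\deg P=m+1$, there are at most $m$ such pieces. Their total logarithmic length is at most $m\log H_0+\mathcal O(1)$.

**Resolution.** Wherever $k\le1$, we have $k\le2-k$. Integrating the slope over $[\omega_0,\omega_1]$ therefore gives
$$\log\frac{\sigma_+}{\sigma_-}=\int k\,d\log\omega\le2m\log H_0+\int(2-k)\,d\log\omega+\mathcal O(1).$$
The last integral equals $\log H_0-\log(\sigma_+/\omega_1^2)$, which is at most $\log H_0+\mathcal O(1)$ by (14). Thus $\chi_1\lesssim H_0^{2m+1}$, and
$$\eta^{-2}\gtrsim\omega_0^{-2}=H_0/\sigma_-\gtrsim\chi_1^{1+\frac1{2m+1}}.$$
Taking square roots proves part 1. ∎

## D Proof of the optimization guarantee (Th. 3.6)

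The costs per epoch follow directly from Algorithm 1, so we prove convergence. The function $F(y)=\sum_iF_i(y_i)$ is convex and $L$-smooth. Its Bregman divergence satisfies
$$d_F(a,b)=F(a)-F(b)-\langle\nabla F(b),a-b\rangle\ge\tfrac1{2L}\|\nabla F(a)-\nabla F(b)\|^2.$$
Put $y^{-1}=0$, $G^k=\nabla F(y^k)$ and $G^*=\nabla F(x^*)$, so that $\overline{G^*}+\mu x^*=0$. We take $\theta'\le\frac12$, so $\alpha\le\frac12$.

**Averages.** By (3), $\bar s^k=\bar g^k$. Hence
$$\bar z^k-\bar z^{k+1}=\gamma\big(\bar g^k+\bar\delta^k/p+\mu\bar x^k\big).$$
Given the past, its expectation is $\gamma\,\overline{G^k-G^*}+\alpha(\bar x^k-x^*)$. Also $\bar z^{k+1}-\bar x^k=-\gamma\bar\delta^k/p$. We use the identity
$$\|\bar z^{k+1}-x^*\|^2=\|\bar z^k-x^*\|^2-2\langle\bar z^k-\bar z^{k+1},\bar x^k-x^*\rangle+\|\bar z^{k+1}-\bar x^k\|^2-\|\bar z^k-\bar x^k\|^2$$
and the inequality $2\alpha\|\bar x^k-x^*\|^2+\|\bar z^k-\bar x^k\|^2\ge\alpha\|\bar z^k-x^*\|^2$. For $Z_k=\frac\mu2\|\bar z^k-x^*\|^2$, they give
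$$\mathbb E_kZ_{k+1}\le(1-\alpha)Z_k-\alpha\langle G^k-G^*,\bar x^k-x^*\rangle+\mu\gamma^2\|G^k-g^k\|^2.\tag{16}$$

**The inner product.** Define
$$D_k=d_F(y^k,x^*)-\langle G^k-G^*,\pi y^k\rangle\ \ge\ -\tfrac L2\|\pi y^k\|^2.$$
The algorithm gives $\alpha(\bar x^k-x^*)=(\bar y^k-\bar y^{k-1})+\alpha(\bar y^k-x^*)$. By convexity, $\langle G^k-G^*,\bar y^k-x^*\rangle\ge D_k$. By the three-point identity,
$$\langle G^k-G^*,\bar y^k-\bar y^{k-1}\rangle=D_k-D_{k-1}+d_F(y^{k-1},y^k)+\langle G^k-G^{k-1},\pi y^{k-1}\rangle.$$
Young's inequality now yields
$$\alpha\langle G^k-G^*,\bar x^k-x^*\rangle\ge(1+\alpha)D_k-D_{k-1}+\tfrac1{4L}\|G^k-G^{k-1}\|^2-L\|\pi y^{k-1}\|^2.\tag{17}$$

Fix a horizon $N$. For a sequence $u$, write $[u]^2=\sum_{k=0}^N(1+\alpha)^k\,\mathbb E\|u^k\|^2$. Let $S$ be this norm for the sequence $G^k-G^{k-1}$. Insert (17) into (16), multiply by $(1+\alpha)^k$, and sum. Using the lower bound on $D_N$, we get
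$$(1+\alpha)^N\mathbb EZ_{N+1}+\frac{S^2}{4L}\le Z_0+D_{-1}+3L[\pi y]^2+\mu\gamma^2[G-g]^2,\tag{18}$$
where $Z_0+D_{-1}\le LR_0^2$.

**The errors.** Since $p\ge\frac12$, we have $\mathbb E\|G^k-g^{k+1}\|^2\le\frac12\mathbb E\|G^k-g^k\|^2$. By (3), the disagreements contract by the same factor in
$$\begin{aligned}
\pi s^{k+1}&=\pi W_ks^k+\pi\delta^k,\\
(1+\alpha)\pi x^{k+1}&=\pi W_kx^k-\gamma\pi\delta^k/p-\gamma\pi s^{k+1},\\
(1+\alpha)\pi y^{k+1}&=\pi W_ky^k+\alpha\pi x^{k+1}.
\end{aligned}$$
Moreover $\|\delta^k\|\le\|G^k-g^k\|$ and $(1+\alpha)/2\le\frac34$. Minkowski's inequality gives, in turn,
$$[G-g]\lesssim S+LR_0,\qquad[\pi s]\lesssim[G-g],\qquad[\pi x]\lesssim\gamma[G-g],\qquad[\pi y]\lesssim\alpha\gamma[G-g].$$

**Resolution.** Since $\alpha\gamma=\mu\gamma^2=\theta'^2/L$, the last two terms of (18) are $\lesssim\theta'^2(S^2/L+LR_0^2)$. For $\theta'$ small enough, it follows that for every $N$,
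$$(1+\alpha)^N\mathbb EZ_{N+1}+\frac{S^2}{8L}\lesssim LR_0^2.$$
This is the claimed bound for $\bar z^k-x^*$. Finally, $\pi z^k=(1+\alpha)\pi x^k+\gamma\pi s^k$, so
$$(1+\alpha)^N\mathbb E\|\pi z^N\|^2\le[\pi z]^2\lesssim\gamma^2L^2R_0^2\le\frac L\mu R_0^2.$$
Adding the two bounds proves the theorem. ∎
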